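\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand\E{\mathbb{E}}
\newcommand\iid{\mathrm{iid}}
\newcommand\orth{\mathrm{orth}}
\newcommand\HS{\mathrm{HS}}
\DeclareMathOperator\Tr{Tr}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\sgn{sgn}
\DeclareMathOperator\Ad{Ad}
\DeclareMathOperator\Cov{Cov}
\DeclareMathOperator\Diag{Diag}

\title{On the Correlation Needed to Lower the Jacobian Norm in Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dadoun, Hayou, Salam, Seddik and Youssef proved that Gaussian weights with pairwise correlations $o(n^{-3/2}/\log n)$ give a ReLU network of width $n$ the same Jacobian norm as i.i.d.\ weights. We determine how much correlation it takes to \emph{lower} this norm. The threshold is $n^{-1/2}$. In their model, correlations $o(n^{-1/2})$ leave the limiting singular value distribution unchanged, so the norm cannot decrease. Correlations $cn^{-1/2}$, for any $c>0$, can make the Jacobian vanish exponentially with depth. With correlations $n^{-1/2+o(1)}$, we construct Gaussian weights that reproduce both the Jacobian spectrum and the Jacobian norm of orthogonal initialization. Finally, a Gaussian layer with correlations at most $\rho$ lies at mean squared distance at least $c/\log(2+n\rho^2)$ from the orthogonal group. This order is attained for every $\rho$ when $n$ is a power of two.
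\end{abstract}

\maketitle

\section{Introduction}

Gradients reach the early layers of a deep network through the input-output Jacobian, so a good initialization must keep the singular values of this matrix under control \cite{saxe}. Two initializations serve as benchmarks. In a critical ReLU network of depth $L$, the squared singular values have mean one. They spread up to about $2eL$ for i.i.d.\ Gaussian weights, and up to about $eL$ for orthogonal weights \cite{psg}.

Dadoun, Hayou, Salam, Seddik and Youssef \cite{dhssy} studied correlated Gaussian weights, motivated in part by evidence that mild correlations may help training. They showed that, at fixed depth and width $n\to\infty$, correlations $o(n^{-3/2}/\log n)$ do not affect the Jacobian norm. For a single matrix, Fleermann and Heiny \cite{fh} obtained the Marchenko--Pastur law under correlations $n^{-1+o(1)}$; see also \cite{fkk}. The scale $n^{-1}$ is a real barrier for upper bounds: beyond it, a component shared by all entries creates a diverging singular value. It is also where the covariance parameter of the general theory in \cite{bbvh} can stop being small.

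These results describe when correlations are harmless. They do not say when correlations can reduce the Jacobian norm, either usefully, by narrowing the spectrum, or harmfully, by making gradients vanish. We show that both effects start at the much larger scale $n^{-1/2}$. Write $\rho$ for the largest correlation between two weights.
\begin{itemize}
\item \emph{Below the threshold.} If $\rho=o(n^{-1/2})$, the limiting singular value distribution is the i.i.d.\ one and the norm is at least the i.i.d.\ norm, even when different layers are correlated (Theorem~\ref{th:below}).
\item \emph{At the threshold.} For every $c>0$, correlations $cn^{-1/2}$ can make the Jacobian vanish exponentially (Theorem~\ref{th:at}). So the lower half of \cite[Theorem~5.1]{dhssy} extends exactly to $o(n^{-1/2})$.
\item \emph{Above the threshold.} With $\rho=n^{-1/2+o(1)}$, Gaussian weights can match orthogonal initialization (Theorem~\ref{th:above}). At large depth this halves the squared norm and keeps the mean squared singular value equal to one.
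\item \emph{The full trade-off.} The mean squared distance from a Gaussian layer to the orthogonal group is at least of order $1/\log(2+n\rho^2)$, and this is sharp (Theorem~\ref{th:price}).
\end{itemize}

The network is $Y_0=W_{\rm in}x$ and $Y_l=X_l\phi(Y_{l-1})$ for $1\le l\le L$. Here $\phi$ is the ReLU, $x\ne0$ is fixed, the $X_l$ are $n\times n$, and $W_{\rm in}$ is independent of them with i.i.d.\ centered Gaussian entries. We call $\partial Y_L/\partial Y_0$ the \emph{true Jacobian}. As in \cite[Theorem~3.1]{dhssy}, our main object is
\[
J_X:=X_LD_{L-1}X_{L-1}\cdots X_1D_0,
\]
where the gates $\Diag(\phi'(Y_l))$ have been replaced by diagonal matrices $D_l$ with i.i.d.\ Bernoulli$(1/2)$ entries, independent of the weights. Stability in the sense of \cite{dhssy} means that $\E\|J_X\|$ neither grows nor decays exponentially in $L$.

\begin{definition}[Gaussian layers]
A \emph{Gaussian layer} is an $n\times n$ matrix with centered, jointly Gaussian entries of variance $2/n$. For a layer, or a jointly Gaussian family of layers, $\rho(X)$ is the largest absolute correlation between two distinct entries.
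\end{definition}

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm, and $\tau$ for the trace divided by the dimension. For a possibly random matrix, $\|A\|_p:=(\E\,\tau[(A^\top A)^{p/2}])^{1/p}$. These norms satisfy H\"older's inequality. The \emph{spectral law} of $J$ is the empirical distribution of the eigenvalues of $J^\top J$. Limits of random quantities are in probability as $n\to\infty$, and limits of measures are weak. The letter $C$ denotes constants that may change from line to line.

\section{Jacobian with i.i.d.\ and Orthogonal Weights}

Let $J_G$ be the product with independent layers $G_l$ having i.i.d.\ $\mathcal N(0,2/n)$ entries. Let $J_O$ be the product with layers $\sqrt2\,O_l$, where the $O_l$ are independent Haar orthogonal matrices. By asymptotic freeness \cite{ms,cs}, their spectral laws converge to compactly supported laws $\mu_\iid$ and $\mu_\orth$ of mean one. As computed in \cite{psg}, the transform $\psi(z)=\int\frac{x}{z-x}\,d\mu(x)$ has, near $z=\infty$, the respective inverse
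\begin{equation}\label{eq:z}
z_\iid(s)=\frac{1+s}{s}(1+2s)^L,\qquad z_\orth(s)=\frac{1+s}{s}\Big(\frac{1+2s}{1+s}\Big)^L .
\end{equation}
Assume $L\ge3$ in the orthogonal case. Each function decreases up to its unique positive critical point $s_*$. By Pringsheim's theorem, the right edge of $\mu$ is $\lambda=z(s_*)$, and $\psi(z(s))=s$ on $(0,s_*)$. In the orthogonal case $s_*=1/(L-2)$. Thus
\[
\lambda_\orth=\frac{L^L}{(L-1)^{L-1}}<\lambda_\iid,\qquad\text{and}\qquad \lambda_\orth\sim eL,\quad\lambda_\iid\sim2eL\quad(L\to\infty).
\]

To pass from the edge to the norm we use moments of order proportional to $n$, in the spirit of rank-one spherical integrals \cite{gm}. For $A\succeq0$, define $h_k(A)$ by $\det(I-wA)^{-1/2}=\sum_kh_k(A)w^k$. Equivalently, $h_k(A)=\E(g^\top Ag)^k/(2^kk!)$ for a standard Gaussian vector $g$. Let $q_k(M)$ be the average of $|M\theta|^{2k}$ over the unit sphere. Then
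\begin{equation}\label{eq:hq}
h_k(M^\top M)=h_k(I)q_k(M),\qquad h_k(I)=\prod_{j=0}^{k-1}\frac{n+2j}{2j+2},\qquad \E_O\,q_k(MOM')=q_k(M)q_k(M')
\end{equation}
for Haar $O$. The coefficient of $w^j$ in $(1-w)^{-1/2}$ is at least $1/(2j+1)$. In particular,
\begin{equation}\label{eq:crude}
\|M\|^{2k}\le(2k+1)\,h_k(M^\top M).
\end{equation}

\begin{lemma}[No outliers]\label{lem:edge}
Let $\mu,z,s_*,\lambda$ refer to either case of \eqref{eq:z}, and let the spectral law of a random matrix $J$ converge to $\mu$. Suppose that there are events $\Omega_n$ of probability $1-o(1)$ such that, for every $t\in(0,s_*)$ and $k=\lfloor tn/2\rfloor$,
\begin{equation}\label{eq:annealed}
\E\big[h_k(J^\top J)\mathbf 1_{\Omega_n}\big]\le\exp\Big(\frac n2\int_0^t\log z+o(n)\Big).
\end{equation}
Then $\|J\|^2\to\lambda$.
\end{lemma}

\begin{proof}
Weak convergence gives the lower bound. Fix $\Lambda>\lambda$, and choose $0<s<t<s_*$ with $y:=z(s)<\Lambda$. Let $a_1\ge\dots\ge a_n$ be the eigenvalues of $J^\top J$, and put
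\[
A=\Diag(0,a_2\wedge\lambda,\dots,a_n\wedge\lambda),\qquad Z=\det(I-A/y)^{-1/2}.
\]
The numbers $p_i=h_i(A)y^{-i}/Z$ form a probability law on $\mathbb N$. Its variance is $O(n)$. Its mean is $\frac12\Tr[A(y-A)^{-1}]$, which equals $sn/2+o(n)$ with probability $1-o(1)$. If in addition $a_1\ge\Lambda$, Chebyshev's inequality gives
\[
h_k(J^\top J)\ge\sum_{i\le k}\frac{h_i(A)\Lambda^{k-i}}{2k+1}
=\frac{Zy^k}{2k+1}\sum_{i\le k}p_i\Big(\frac\Lambda y\Big)^{k-i}
\ge Z\,y^{sn/2}\Lambda^{(t-s)n/2}e^{-o(n)} .
\]
Moreover,
\[
\frac2n\log Z+s\log y\longrightarrow s\log z(s)-\int\log\Big(1-\frac{x}{z(s)}\Big)d\mu(x)=\int_0^s\log z .
\]
Indeed, both sides of the last equality vanish as $s\to0$, and they have the same derivative because $\psi(z(s))=s$. Since $z\le y<\Lambda$ on $[s,t]$, our lower bound exceeds the right side of \eqref{eq:annealed} by a factor exponential in $n$. Markov's inequality gives $\mathbb P(a_1\ge\Lambda)\to0$.
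\end{proof}

For a gate $D$ of rank $r=n/2+O(n^{2/3})$ and $k=\lfloor tn/2\rfloor$, we have
\begin{equation}\label{eq:gate}
q_k(\sqrt2D)=\prod_{j<k}\frac{2(r+2j)}{n+2j}=\exp\Big(\frac n2\int_0^t\log\frac{1+2s}{1+s}\,ds+o(n)\Big).
\end{equation}
In the same way, $h_k(I)$ corresponds to the integrand $\log\frac{1+s}s$, and $\E q_k(G_l/\sqrt2)=\prod_{j<k}(1+2j/n)$ corresponds to $\log(1+s)$. So Lemma~\ref{lem:edge} recovers the known limits $\|J_G\|^2\to\lambda_\iid$ and $\|J_O\|^2\to\lambda_\orth$.

We also need the sign-flipping argument of Hanin and Nica \cite{hn}, in the following form.

\begin{lemma}[True gates]\label{lem:true}
Let $X_1,\dots,X_L$ be independent, with laws invariant under sign changes of rows and of columns. Suppose that for every fixed $h\neq0$, the vector $X_lh$ has almost surely no zero coordinate. Then the true Jacobian and $J_X$ can be coupled to have the same singular values with probability at least $1-L2^{-n}$.
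\end{lemma}

\begin{proof}
Let $y_0$ be distributed as $Y_0$, independently of $(X,D)$, and let $y_l=X_lD_{l-1}y_{l-1}$. Put $S_l=(2D_l-I)\Diag(\sgn y_l)$ for $l<L$, with $\sgn0=1$, and put $S_L=I$. Given $(y_0,X)$, the matrices $S_0,\dots,S_{L-1}$ are independent uniform sign matrices. Hence the network with input $S_0y_0$ and weights $S_lX_lS_{l-1}$ has the law of the original network. If no $D_l$ is zero, then almost surely no $y_l$ has a zero coordinate. By induction, the new network then has pre-activations $S_ly_l$ and gates $D_l$. Its Jacobian is $J_XS_0$.
\end{proof}

\section{Universality of the Jacobian Spectrum}

In this section the layers may be correlated with each other.

\begin{theorem}[No gain below $n^{-1/2}$]\label{th:below}
Fix $L\ge1$. Let $X=(X_1,\dots,X_L)$ be a jointly Gaussian family of layers with $\sqrt n\,\rho(X)\to0$. Then the spectral law of $J_X$ converges to $\mu_\iid$. Consequently, for every $\epsilon>0$,
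\[
\mathbb P\big(\|J_X\|\ge(1-\epsilon)\|J_G\|\big)\to1 .
\]
\end{theorem}

The moments of the spectral law may diverge under this hypothesis, which is what limits the method of \cite{fh}. The next lemma shows that a deterministic subspace of dimension $o(n)$ is responsible. After removing it we discard the crossing Wick pairings, following the strategy of \cite{tropp,bbvh}. We control crossings by the Hilbert--Schmidt norm of the covariance, because its operator norm may diverge.

Call the $2L$ symbols $X_l,X_l^\top$ \emph{letters}. Put $\rho=\rho(X)$ and $\varepsilon=\sqrt n\rho+n^{-1/2}$, so that $\varepsilon\to0$.

\begin{lemma}[Truncation]\label{lem:trunc}
There is a deterministic orthogonal projection $P$ with $\tau(I-P)\to0$ such that, writing $\tilde A=PAP$, the following hold for all letters $A,B$ and every fixed $p\ge2$.
\begin{enumerate}
\item[(a)] $\|\tilde A\|_p\le C_{p,L}$.
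\item[(b)] $\big\|\E[\tilde A\Delta\tilde B]-2\tau(\Delta)\mathbf 1_{\{B=A^\top\}}I\big\|_p\to0$, uniformly over deterministic diagonal $\Delta$ with $\|\Delta\|\le1$.
\item[(c)] $\|\E[\tilde A\otimes\tilde B]\|_{\HS}^2\le4n\varepsilon^2$.
\end{enumerate}
For i.i.d.\ weights, $P=I$.
\end{lemma}

\begin{proof}
The $(i,j)$ entry of $\E[A\Delta B]$ is $\sum_k\Delta_{kk}\Cov(A_{ik},B_{kj})$. It differs from $2\tau(\Delta)\mathbf 1_{\{B=A^\top\}}\delta_{ij}$ by at most $2\rho+2\delta_{ij}/n$. Therefore
\begin{equation}\label{eq:pair}
\big\|\E[A\Delta B]-2\tau(\Delta)\mathbf 1_{\{B=A^\top\}}I\big\|_2\le2\varepsilon .
\end{equation}
Let $\Sigma=\sum_A\E[AA^\top]$, summed over letters, so that $\|\Sigma-4LI\|_2\le4L\varepsilon$. Let $P$ be the spectral projection of $\Sigma$ on $[0,4L+1]$. Then $\tau(I-P)\le16L^2\varepsilon^2$, and $\E[\tilde A\tilde A^\top]\preceq(4L+1)I$ for every letter.

The noncommutative Khintchine inequality \cite[Section~9.8]{pisier} gives
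\[
\|M\|_p\le C\sqrt p\,\max\big(\|\E MM^\top\|,\|\E M^\top M\|\big)^{1/2}
\]
for every centered Gaussian matrix $M$. This proves (a).

Next, $\|A-\tilde A\|_2\le2\,\tau((I-P)\Sigma)^{1/2}\to0$. With \eqref{eq:pair} and H\"older's inequality, this proves (b) for the norm $\|\cdot\|_1$. By Cauchy--Schwarz, $\|\E[\tilde A\Delta\tilde B]\|\le4L+1$, so (b) follows for every $p$.

Finally, the $n^4$ entries of $\E[A\otimes B]$ are covariances. At most $n^2$ of them are variances, and the others are bounded by $2\rho/n$. Their squares sum to at most $4+4n^2\rho^2\le4n\varepsilon^2$. Compressing by $P\otimes P$ gives (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:below}]
Let $\tilde J$ be the product with layers $\tilde X_l$. The difference $J_X-\tilde J$ has rank $o(n)$, so it suffices to treat $\tilde J$. Fix $k$ and condition on the gates. Then
\[
f:=\tau\big[(\tilde J^\top\tilde J)^k\big]=\tau\big(\tilde A_1\Delta_1\cdots\tilde A_{2kL}\Delta_{2kL}\big)
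\]
for some letters $A_i$ and diagonal contractions $\Delta_i$. By Wick's formula, $\E f=\sum_\pi w_\pi$, summed over pairings $\pi$. Here $w_\pi$ is the expectation of the same trace when each pair of $\pi$ takes its two letters from its own independent copy of $X$.

Suppose that $\pi$ has a crossing. Then
\[
w_\pi=\E\,\tau(\tilde AM_1\tilde A'M_2\tilde BM_3\tilde B'M_4),
\]
where $(\tilde A,\tilde B)$, $(\tilde A',\tilde B')$ and $(M_1,\dots,M_4)$ are independent. By (a), each $M_i$ is bounded in every norm $\|\cdot\|_p$. Let $F$ be the flip on $\mathbb R^n\otimes\mathbb R^n$. For deterministic $M_i$, the expectation equals
\[
\frac1n\Tr\Big(\E[\tilde A\otimes\tilde B]\,(M_1\otimes M_3)\,\E[\tilde A'\otimes\tilde B']\,(M_2\otimes M_4)\,F\Big).
\]
By (c), its absolute value is at most $4\varepsilon^2\prod_i\|M_i\|$. Capping the singular values of the random matrix $M_i$ at $R$ changes it by at most $\|M_i\|_{16}^2/R$ in $\|\cdot\|_8$. H\"older's inequality now gives $|w_\pi|\le4\varepsilon^2R^4+C/R$ for every $R$. Hence $w_\pi\to0$.

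Suppose that $\pi$ is noncrossing. Then it pairs two consecutive letters. By (a) and (b), we may replace the corresponding factor $\tilde A\Delta\tilde B$ by the scalar $2\tau(\Delta)\mathbf 1_{\{B=A^\top\}}$, with error $o(1)$. The two neighboring diagonal matrices merge, and we repeat. Up to an error that is $o(1)$ uniformly in the gates, $\E f$ is therefore a polynomial in the normalized traces of products of gates. This polynomial does not depend on the covariance, and it converges by the law of large numbers.

The covariance matrix of all $Ln^2$ weights has norm at most $2/n+2Ln\rho$. By (a), the gradient of $f$ in these weights satisfies $\E|\nabla f|^2\le C/n$. The Gaussian Poincar\'e inequality bounds the conditional variance of $f$ by $C(n^{-2}+\rho)\to0$.

Thus $f$ converges to a constant that does not depend on the covariance. The i.i.d.\ case identifies it as the $k$th moment of $\mu_\iid$. This law has compact support, so the spectral law converges to it. The last claim follows because $\|J_G\|^2$ tends to the right edge of $\mu_\iid$.
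\end{proof}

\section{Jacobian at the Critical Correlation}

We now show that the hypothesis of Theorem~\ref{th:below} cannot be weakened. In the example, each layer favors the output directions that the next layer suppresses.

\begin{theorem}[Vanishing gradients at $cn^{-1/2}$]\label{th:at}
For every $c\in(0,1]$ and $n\ge2$, there is a Gaussian layer with $\rho\le3c/\sqrt n$ whose independent copies $X_1,X_2,\dots$ satisfy
\[
\E\|J_X\|^2\le CL\,(1-c^2/3)^L\qquad\text{for all }L\ge1,
\]
where $C$ is universal.
\end{theorem}

\begin{proof}
Let $m=\lfloor n/2\rfloor$, and let $F_{ab}=m^{-1/2}(\cos+\sin)(2\pi ab/m)$ be the orthogonal Hartley matrix. Put $H=\big(\begin{smallmatrix}0&F\\F^\top&0\end{smallmatrix}\big)$, with a zero row and column added if $n$ is odd. Then $H$ has zero diagonal, $\|H\|=1$, $|H_{ij}|\le\sqrt{6/n}$ and $\tau(H^2)\ge2/3$. Define
\[
\Sigma_\pm=I\pm cH,\qquad X_l=\Sigma_+^{1/2}G_l\Sigma_-^{1/2}.
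\]
The covariance of $X_l$ is $\frac2n\Sigma_+\otimes\Sigma_-$, so $X_l$ is a Gaussian layer with $\rho\le3c/\sqrt n$.

Put $M_l=\Sigma_-^{1/2}D_l\Sigma_+^{1/2}$ and $K=M_{L-1}G_{L-1}\cdots M_1G_1$. Then $\|J_X\|\le2\|G_L\|\|K\|$, whence $\E\|J_X\|^2\le C\,\E\|K\|^2$. We have $\|M_l\|\le2$. Since $\E[D_l\Sigma_-D_l]=\frac14(\Sigma_-+I)$, we also have
\[
\gamma:=2\,\E\,\tau(M_l^\top M_l)=1-\tfrac12c^2\tau(H^2)\in\big[\tfrac12,\,1-\tfrac13c^2\big].
\]
For $A\succeq0$, Gaussian integration by parts gives $\E(g^\top Ag)^{j+1}\le(\Tr A+2j\|A\|)\,\E(g^\top Ag)^j$. With $k=\lceil n/L\rceil$, it follows that
\[
\E[q_k(K)\mid D]=\prod_{l=1}^{L-1}\Big(\frac2n\Big)^k\E_g|M_lg|^{2k}\le\prod_{l=1}^{L-1}\Big(2\tau(M_l^\top M_l)+\frac{16}L\Big)^k .
\]
Also $((2k+1)h_k(I))^{1/k}\le3e(1+L/2)$. Apply \eqref{eq:crude} and Jensen's inequality conditionally on the gates, and then average over the independent gates. This yields
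\[
\E\|K\|^2\le3e(1+L/2)(\gamma+16/L)^{L-1}\le CL\gamma^L.\qedhere
\]
\end{proof}

\section{Jacobian with Anticommuting Weights}

The previous example lowers the norm by shrinking the whole spectrum. Slightly more correlation lowers it while preserving the mean squared singular value.

\begin{theorem}[Gaussian weights match orthogonal weights]\label{th:above}
Fix $L\ge5$ and a sequence $\omega_n\to\infty$. There are independent Gaussian layers $X_1,\dots,X_L$ with
\[
\rho(X)\le n^{-1/2}(\log n)^{\omega_n}
\]
such that the spectral law of $J_X$ converges to $\mu_\orth$ and
\[
\|J_X\|^2\longrightarrow\frac{L^L}{(L-1)^{L-1}} .
\]
Both conclusions also hold for the true Jacobian of the network with these weights.
\end{theorem}

We use the classical Jordan--Wigner matrices. For $t\in\mathbb F_2^m$, let $\sigma_j(t)=(-1)^{t_1+\dots+t_{j-1}}$. Let $E_j$ be the $2^m\times2^m$ matrix whose nonzero entries are $(E_j)_{t,t+e_j}=\sigma_j(t)$. These matrices are symmetric and satisfy $E_iE_j+E_jE_i=2\delta_{ij}I$.

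A Gaussian combination of the $E_j$ is a random multiple of an orthogonal matrix. We need almost $n$ independent blocks, however, and for slowly growing $m$ the largest of these multiples diverges. We therefore replace the scalar coefficients by commuting Gaussian matrices, whose norms concentrate.

Set $m=\lfloor\min(\omega_n/5,\log\log n)\rfloor$, $N=\lceil\log^2n\rceil$ and $b=(2N)^m=n^{o(1)}$. Take $m$ independent $N\times N$ GOE matrices, normalized to have expected square $I$. Let $Q_j$ be the $j$th of them, acting on the $j$th factor of $(\mathbb R^N)^{\otimes m}$. The $Q_j$ commute, so the $b\times b$ matrix
\[
B=\frac1{\sqrt m}\sum_{j=1}^mE_j\otimes Q_j\qquad\text{satisfies}\qquad B^2=I\otimes\frac1m\sum_{j=1}^mQ_j^2 .
\]
Let $Z$ be the $n\times n$ block diagonal matrix made of $\lfloor n/b\rfloor$ independent copies of $B$, padded with zeros. It is symmetric and Gaussian. We have $\mathbb P(\|Q_j\|>2+t)\le2e^{-Nt^2/4}$ by \cite[Theorem~II.11]{ds}, and the matrices $Q_j^2-I$ are independent and centered. Hence
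\begin{equation}\label{eq:Z}
\mathbb P\big(\|Z\|\le2+(\log n)^{-1/4}\big)\to1,\qquad\|Z^2-I\|_2^2\le\frac Cm+\frac bn\to0 .
\end{equation}

The next two lemmas turn $Z$ into a weakly correlated layer. Call a centered Gaussian matrix $M$ \emph{$\eta$-flat} if $|n\Cov(M_{ij},M_{kl})-\delta_{ik}\delta_{jl}|\le\eta$ for all indices.

\begin{lemma}[Exact variances]\label{lem:complete}
Let $M$ be $\eta$-flat with $\eta\le1$. There is a matrix $\Xi$ with independent centered Gaussian entries, independent of $M$, such that $X=\sqrt{2/(1+\eta)}\,M+\Xi$ is a Gaussian layer with $\rho(X)\le\eta$. Moreover, $\E\|\Xi\|^2\le C\eta$.
\end{lemma}

\begin{proof}
Give $\Xi_{ij}$ the variance $\frac2n-\frac2{1+\eta}\E M_{ij}^2$, which lies in $[0,4\eta/n]$. By Jensen's inequality, $\E\|\Xi\|^2$ is at most its value for i.i.d.\ entries of variance $4\eta/n$.
\end{proof}

\begin{lemma}[Flattening]\label{lem:flat}
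Let $U,V$ be Haar orthogonal, with $U,V,Z$ independent, and let $\eta=b^2(\log n)^3/\sqrt n$. With probability $1-o(1)$, the conditional law of $UZV$ given $(U,V)$ is $\eta$-flat.
\end{lemma}

\begin{proof}
Consider the multilinear form $f(u,v,u',v')=\E_Z[(u^\top Zv)(u'^\top Zv')]$. Let $g_1,g_2,h_1,h_2$ be independent standard Gaussian vectors, and let $\alpha,\beta\in\{1,2\}$. Then $f(g_1,h_1,g_\alpha,h_\beta)$ is a polynomial of degree four with mean $b\lfloor n/b\rfloor\mathbf 1_{\{\alpha=\beta=1\}}$.

This polynomial is a sum of independent terms, one per block. Since $\E B^2=I$, each term is bounded by the product of the lengths of the four vectors restricted to that block. The variance is thus at most $Cnb^3$. By hypercontractivity, the $L^p$ norm of a Gaussian polynomial of degree four is at most $p^2$ times its $L^2$ norm \cite[Theorem~5.10]{janson}. Taking $p=5\log n$ shows that, with probability $1-O(n^{-5})$,
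\[
\tfrac1nf(g_1,h_1,g_\alpha,h_\beta)=\mathbf 1_{\{\alpha=\beta=1\}}+O\big(b^{3/2}(\log n)^2/\sqrt n\big).
\]
By Gram--Schmidt, two distinct rows of $\sqrt n\,U$ can be realized as $(1+\epsilon)g_1$ and $(1+\epsilon')g_2+\epsilon''g_1$. With probability $1-O(n^{-5})$, the three coefficients $\epsilon,\epsilon',\epsilon''$ are $O(\sqrt{\log n/n})$. The same holds for two columns of $\sqrt n\,V$ and $h_1,h_2$. Multilinearity and a union bound over the $n^4$ choices of indices finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:above}]
Take independent copies $(U_l,Z_l,V_l)$. If $(U_l,V_l)$ satisfies the conclusion of Lemma~\ref{lem:flat}, let $X_l$ be obtained from $U_lZ_lV_l$ by Lemma~\ref{lem:complete}, conditionally on $(U_l,V_l)$. Otherwise let $X_l=\sqrt2\,U_lZ_lV_l$. We have $\eta\to0$, and $\eta\le n^{-1/2}(\log n)^{5m}$ for large $n$. We first keep the rotations random, and fix them at the end.

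Let $J'$ be the product with layers $\sqrt2\,U_lZ_lV_l$. By \eqref{eq:Z} and Lemma~\ref{lem:complete}, $\|J_X-J'\|\to0$. The matrices $O_l=U_l\sgn(Z_l)V_l$ are independent and Haar distributed, and $\|Z_l-\sgn Z_l\|_2\le\|Z_l^2-I\|_2\to0$. Hence $n^{-1}\|J'-J_O\|_{\HS}^2\to0$. By the Hoffman--Wielandt inequality for singular values, the spectral law of $J'$ converges to $\mu_\orth$.

For the norm, we must show that the few eigenvalues of $Z_l^2$ between $1$ and $4$ create no outlier. Let $\Omega_n$ be the event that every gate has rank within $n^{2/3}$ of $n/2$, and that every $Z_l$ satisfies
\[
\|Z_l\|\le2+(\log n)^{-1/4},\qquad\tau[(Z_l^2-I)^2]\le m^{-1/2}.
\]
Its probability tends to one. Let $t<s_*=1/(L-2)$, $k=\lfloor tn/2\rfloor$ and $u=t/(1+t)$. Since $L\ge5$, we have $u<1/4$. On $\Omega_n$, the spectrum of $uZ_l^2$ therefore stays bounded away from $1$, and
\[
h_k(Z_l^2)\le u^{-k}\det(I-uZ_l^2)^{-1/2}=u^{-k}(1-u)^{-n/2}e^{o(n)}=h_k(I)e^{o(n)} ,
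\]
the last step by Stirling's formula. So $q_k(Z_l)\le e^{o(n)}$ on $\Omega_n$. By \eqref{eq:hq},
\[
\E[h_k(J'^\top J')\mid Z,D]=h_k(I)\prod_{l=1}^Lq_k(Z_l)\,q_k(\sqrt2D_{l-1}).
\]
Together with \eqref{eq:gate}, this gives \eqref{eq:annealed} for $z_\orth$. Lemma~\ref{lem:edge} shows that $\|J'\|^2\to\lambda_\orth$, so both conclusions hold for $J_X$.

Sign changes of rows of $U_l$ and of columns of $V_l$ preserve flatness and the conditional variances. Also, $X_lh$ has almost surely no zero coordinate for $h\neq0$. Lemma~\ref{lem:true} thus transfers both conclusions to the true Jacobian.

Finally, choose tolerances tending to zero so slowly that the four convergence statements hold within them with probability $1-o(1)$. By Markov's inequality, there are deterministic rotations that satisfy the conclusion of Lemma~\ref{lem:flat} and for which the conditional probability is still $1-o(1)$. With these rotations fixed, the $X_l$ are independent Gaussian layers with $\rho(X)\le\eta$.
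\end{proof}

\section{Distance to Orthogonal Weights}

The layers just constructed are close to orthogonal. We now determine how close a layer can be at each correlation level. For a Gaussian layer $X$ with singular values $s_i$, put
\[
\delta(X):=\E\min_{O^\top O=I}\frac1n\Big\|\frac X{\sqrt2}-O\Big\|_{\HS}^2=\E\,\frac1n\sum_{i=1}^n\Big(\frac{s_i}{\sqrt2}-1\Big)^2 .
\]

\begin{theorem}[Correlation versus orthogonality]\label{th:price}
There are universal constants $c,C>0$ such that the following hold for all $\rho\in[0,1]$.
\begin{enumerate}
\item[(i)] For every $n$, every Gaussian layer with $\rho(X)\le\rho$ satisfies $\delta(X)\ge c/\log(2+n\rho^2)$.
\item[(ii)] If $n$ is a power of two, some Gaussian layer with $\rho(X)\le\rho$ satisfies $\delta(X)\le C/\log(2+n\rho^2)$.
\end{enumerate}
In particular, along such widths, asymptotically orthogonal Gaussian layers exist if and only if $\sqrt n\rho\to\infty$.
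\end{theorem}

\subsection{The lower bound}

After Hermitian dilation, independent copies of a nearly orthogonal Gaussian matrix nearly anticommute. Approximate anticommutation is known to force large dimension or large entanglement \cite{slofstra,ov,pr}. We need to bound $n\rho^2$ instead, and this quantity may stay bounded while the dimension grows. We will show that a product of independent copies gains a constant amount of entropy at each of its first $c/\delta$ steps, and that the total gain is $O(\log(2+n\rho^2))$.

Let $H=2^{-1/2}\big(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\big)$ and $\delta=\delta(X)$. Let $S=\sgn H$, and let $T$ be obtained from $H$ by clipping its eigenvalues to $[-1,1]$. Then $S^2=I$, $\|H-S\|_2^2=\delta$ and $\|T-S\|_2^2\le\delta$.

We work in the Hilbert space $\mathcal M$ of real $2n\times2n$ matrices, with $\langle A,B\rangle=\tau(A^\top B)$. We write $\tr$ for the trace of an operator on $\mathcal M$. A random element $W$ has the second moment operator $\mathcal C_W=\E[W\langle W,\cdot\rangle]$. Let $\Ad_S(A)=SAS$, and define the self-adjoint contractions $\Phi=\E\Ad_S$ and $\Psi=\E\Ad_T$. Finally, let $(S_j,T_j)_{j\ge1}$ be independent copies of $(S,T)$, independent of $(S,T)$, and put
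\[
W_r=S_r\cdots S_2T_1 .
\]

\begin{lemma}\label{lem:room}
We have $\tr\mathcal C_T^2\cdot\tr\Psi^2\le(2+2n\rho^2)^2$.
\end{lemma}

\begin{proof}
Let primes denote independent copies. Then $\tr\mathcal C_T^2=\E\,\tau(TT')^2$ and $\tr\Psi^2=\E\Tr(TT')^2=4n^2\tr\mathcal C_T^2$.

Write $H=\mathcal Bg$, with $g$ standard Gaussian and $\mathcal B$ linear. Clipping is the nearest point projection onto the convex set of symmetric contractions, so it is $1$-Lipschitz. The derivative $\dot T$ of $g\mapsto T$ therefore satisfies $\dot T^*\dot T\preceq\mathcal B^*\mathcal B$ almost everywhere. Clipping is odd, so $\E T=0$, and the Poincar\'e inequality gives $\mathcal C_T\preceq\E[\dot T\dot T^*]$. Hence
\[
\|\mathcal C_T\|_{\HS}\le\E\|\dot T^*\dot T\|_{\HS}\le\|\mathcal B^*\mathcal B\|_{\HS}=\|\mathcal C_H\|_{\HS}.
\]
Finally, $4n^2\tr\mathcal C_H^2=\E\Tr(X^\top X')^2$ is the sum of all squared covariances of $X$. This sum is at most $4+4n^2\rho^2$. So the product in the statement is at most $(2n\tr\mathcal C_H^2)^2\le(2/n+2n\rho^2)^2$.
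\end{proof}

\begin{lemma}\label{lem:parity}
For every $r\ge1$, both $\|\Ad_SW_r-(-1)^rW_r\|_2$ and $\|\Psi W_r-(-1)^rW_r\|_2$ are at most $16\sqrt{r\delta}$.
\end{lemma}

\begin{proof}
The matrix $(H+H')/\sqrt2$ has the law of $H$. Let $S''$ be its sign, and let $A=(S+S')/\sqrt2$. Then $\|A-S''\|_2\le(1+\sqrt2)\sqrt\delta$. Since $SS'+S'S=2(A^2-S''^2)$ and $\|A\|\le\sqrt2$, we get
\[
\|SS'+S'S\|_2\le2(1+\sqrt2)^2\sqrt\delta\le12\sqrt\delta .
\]
These errors accumulate only diffusively, by the spectral argument behind the Markov type of Hilbert space \cite{ball}. Indeed, let $O=S_r\cdots S_1$. Since $1-x^r\le r(1-x)$ on $[-1,1]$,
\[
\|SOS-(-1)^rO\|_2^2=2\,\E\langle S,(1-(-\Phi)^r)S\rangle\le2r\,\E\langle S,(1+\Phi)S\rangle=r\|SS'+S'S\|_2^2 .
\]
As $\|W_r-O\|_2\le\sqrt\delta$, the first quantity in the statement is at most $14\sqrt{r\delta}$. By Jensen's inequality, the same bound holds with $\Phi$ in place of $\Ad_S$. Since $\|W_r\|\le1$, we also have $\|(\Psi-\Phi)W_r\|_2\le2\|T-S\|_2\le2\sqrt\delta$.
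\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:price}(i)]
We may assume $2\delta\le160^{-2}$. Put $\mathcal C_r=\mathcal C_{W_r}$. All these operators have trace $\theta:=\|T\|_2^2\in[0.98,1]$. Set $a=1/\tr\Psi^2$, and define a regularized negative entropy by
\[
\mathcal F(\mathcal C)=\tr\big[(\mathcal C+a)\log(1+\mathcal C/a)-\mathcal C\big]\ge0 .
\]
The inequality $a\log(1+x/a)\le x$, Jensen's inequality and Lemma~\ref{lem:room} give
\begin{equation}\label{eq:start}
\mathcal F(\mathcal C_1)\le\tr[\mathcal C_1\log(1+\mathcal C_1/a)]\le\log(1+\tr\mathcal C_1^2/a)\le\log\big(1+(2+2n\rho^2)^2\big).
\end{equation}
We claim that
\begin{equation}\label{eq:step}
\mathcal F(\mathcal C_r)-\mathcal F(\mathcal C_{r+1})\ge\tfrac18\qquad\text{whenever }(r+1)\delta\le160^{-2}.
\end{equation}
Summing \eqref{eq:step} and using \eqref{eq:start} gives $160^{-2}/\delta\le2+8\log(1+(2+2n\rho^2)^2)$, which proves (i).

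To prove the claim, let $\mathcal A_S$ be the second moment operator of $SW_r$ conditionally on $S$. It is orthogonally conjugate to $\mathcal C_r$, and $\E\mathcal A_S=\mathcal C_{r+1}$. Writing $\mathrm D(A\,\|\,B)=\tr[A(\log A-\log B)]$, we therefore have
\begin{equation}\label{eq:holevo}
\mathcal F(\mathcal C_r)-\mathcal F(\mathcal C_{r+1})=\E\,\mathrm D(\mathcal A_S+a\,\|\,\mathcal C_{r+1}+a).
\end{equation}

The two operators can be told apart because $S$ commutes with itself and nearly anticommutes with its copies. Let $K_S=(-1)^r\Psi\Ad_S\Psi$ and $\beta=16\sqrt{(r+1)\delta}\le1/10$. Note that $SW_r$ has the law of $W_{r+1}$, and that $\langle SW_r,\Ad_S(SW_r)\rangle=\langle W_r,\Ad_SW_r\rangle$. By Lemma~\ref{lem:parity}, removing the two factors $\Psi$ costs at most $2\beta$, and
\begin{align*}
\E\tr(\mathcal A_SK_S)&\ge(-1)^r\,\E\langle W_r,\Ad_SW_r\rangle-2\beta\ge\theta-3\beta,\\
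\E\tr(\mathcal C_{r+1}K_S)&\le(-1)^r\,\E\langle W_{r+1},\Ad_SW_{r+1}\rangle+2\beta\le-\theta+3\beta .
\end{align*}
Hence $\E\tr[(\mathcal A_S-\mathcal C_{r+1})K_S]\ge1$. Also $\|K_S\|\le1$ and $\tr K_S^2\le\tr\Psi^2$, so the choice of $a$ gives $\tr[(\mathcal C_{r+1}+a)K_S^2]\le2$.

Now let $A,B\succ0$ have equal traces, and let $K$ be self-adjoint with $\|K\|\le1$. Klein's inequality, the Golden--Thompson inequality, and the bound $e^x\le1+x+x^2$ on $[-1,1]$ give
\[
\mathrm D(A\,\|\,B)\ge\tr(AK)+\tr A-\tr e^{\log B+K}\ge\tr[(A-B)K]-\tr(BK^2).
\]
With $K=K_S/4$, the right side of \eqref{eq:holevo} is thus at least $\frac14-\frac2{16}=\frac18$.
\end{proof}

\subsection{The matching construction}

Random rotations lose a logarithmic factor, which matters when $\sqrt n\rho$ grows slowly. We use explicit rotations instead. Let $\mathbb F$ be the field with $n=2^\nu$ elements, and let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. Adopt the convention $1/0=0$.

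We need Weil's bound for rational functions \cite{mm}. Let $R(t)=\sum_{i\le p}c_i/(t+t_i)$, with $1\le p\le4$, distinct $t_i$ and nonzero $c_i$. Then the sum of $\chi(R(t))$ away from the poles is at most $2(p-1)\sqrt n+1$ in absolute value. In particular,
\begin{equation}\label{eq:weil}
\Big|\sum_{t\in\mathbb F}\chi(R(t))\Big|\le11\sqrt n .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:price}(ii)]
Put $\kappa=\sqrt n\rho$. If $\kappa\le121$, take i.i.d.\ entries. Otherwise choose $m$ with $2^m\le\sqrt\kappa<2^{m+1}$, and put $\eta=11\cdot2^m/\sqrt n$. Then $\eta\le\min(\rho,11/\sqrt\kappa)$.

Identify $\mathbb F$ additively with $\mathbb F_2^\nu$. Let $\Lambda$ be the span of $e_1,\dots,e_m$, and fix $\gamma\notin\Lambda$. Take independent standard Gaussians $g_{j,t+\Lambda}$, indexed by $j\le m$ and the cosets of $\Lambda$. Define matrices indexed by $\mathbb F$ through
\[
Z_{t,t+e_j}=\frac{\sigma_j(t)\,g_{j,t+\Lambda}}{\sqrt m},\qquad U_{x,t}=\frac{\chi(x/t)}{\sqrt n},\qquad V_{t,y}=\frac{\chi(y/(t+\gamma))}{\sqrt n},
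\]
the other entries of $Z$ being zero. The matrices $U$ and $V$ are orthogonal. On each coset, $Z$ equals $m^{-1/2}\sum_jg_jE_j$, which is $|g|/\sqrt m$ times an orthogonal matrix. So the mean squared normalized distance from $M=UZV$ to the orthogonal group is at most $\E(|g|^2/m-1)^2=2/m$.

Expanding the product gives
\[
n\Cov(M_{xy},M_{x'y'})=\frac1{nm}\sum_{j\le m}\sum_{\alpha\in\Lambda}\sigma_j(\alpha)\sum_{t\in\mathbb F}
\chi\Big(\frac xt+\frac{x'}{t+\alpha}+\frac y{t+e_j+\gamma}+\frac{y'}{t+\alpha+e_j+\gamma}\Big).
\]
Suppose $(x,y)\ne(0,0)$. Since $\gamma\notin\Lambda$, the rational function vanishes identically only if $\alpha=0$ and $(x,y)=(x',y')$. These terms contribute $\delta_{xx'}\delta_{yy'}$. By \eqref{eq:weil}, the other terms contribute at most $\eta$ in absolute value.

The same formula shows that $M_{00}$ has variance at most $2^m/n$. Replace this entry by an independent $\mathcal N(0,1/n)$ variable. The change has squared $\|\cdot\|_2$ norm at most $(2^m+1)/n^2\le\eta$, and the new matrix is $\eta$-flat. Lemma~\ref{lem:complete} now gives a Gaussian layer with $\rho(X)\le\rho$ and
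\[
\delta(X)\le C(1/m+\eta)\le C/\log(2+\kappa^2).\qedhere
\]
\end{proof}

\section{Conclusion and Limitations}

The scale $n^{-1/2}$ is the point at which Gaussian correlations can begin to lower the Jacobian norm. Below it, every covariance gives the i.i.d.\ spectral law. At this scale, gradients can vanish exponentially. Just above it, Gaussian weights can do as well as orthogonal weights.

Theorems~\ref{th:below} and~\ref{th:at} use the independent gates of \cite{dhssy}, while Theorem~\ref{th:above} also covers the true gates. Theorems~\ref{th:below} and~\ref{th:above} are fixed-depth limits, and the convergence in the latter is slow, so we make no claim about practical widths. We do not know whether the factor $(\log n)^{\omega_n}$ or the restriction $L\ge5$ in Theorem~\ref{th:above} is necessary. Nor do we prove that $\lambda_\orth$ is the smallest possible limit when the mean squared singular value equals one.

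\end{document}
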